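# Adaptive Smoothing Can Turn Strict Saddles into Attractors of LAMA-Net

Claude

*Autonomous unpublished manuscript*

## Abstract

The learned alternating minimization algorithm (LAMA) behind the reconstruction network LAMA-Net decreases its smoothing parameter whenever the gradient is small. We show that this rule can act as a feedback controller that holds the iterates at a saddle point. Suppose that the image and sinogram step sizes differ by any amount and that the initial smoothing parameter is small. Under a dimension condition on the forward operator, we construct regularizers for which LAMA converges to a nondegenerate saddle of prescribed index, for an open set of initial points and data. This occurs on a positive-measure set of weights with the line search of the published pseudocode, and on an open set of weights with steps proportional to the smoothing parameter. It persists under linear tilts and noise, both sufficiently small. We also prove a converse for short proportional steps, finitely many learned phases and arbitrarily small noise. If the two step sizes are equal, or the gradient test is weighted by them, the iterates converge almost surely to a strict local minimizer, for definable features with bounded Lipschitz Jacobians and almost every coercive tilt.

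## 1 Introduction

A deep reconstruction network is easier to interpret when its layers are the iterations of a convergent algorithm for a learned variational model. Ding, Zhang, Wang, Ye and Chen [1] developed such a network, LAMA-Net, for the joint recovery of an image and its sinogram. Their algorithm smooths the objective, alternates between the two domains, and reduces the smoothing parameter $\varepsilon$ once the gradient norm falls below a multiple of $\varepsilon$. They prove that the accumulation points of a particular subsequence are Clarke stationary.

The purpose of a variational model, however, is to be minimized. One expects the gap between stationarity and minimality to be harmless, since standard first-order methods avoid the saddles of generic weakly convex problems [5, 6, 7, 8]. We show that this expectation fails for LAMA and identify the cause.

(i) For unequal block step sizes and small initial smoothing, a nondegenerate saddle can attract an open set of initial points (Theorem 1). Every index $j$ with $1\le j<\dim\ker A^\top$ occurs, where $A$ is the forward operator. The result covers the pseudocode of [1], including its learned candidates and line search. Generic weights, data or tilts do not remove the attraction, and neither does small noise.

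(ii) The attraction disappears when the gradient is tested in the norm defined by the step sizes. With short steps, finitely many learned phases and arbitrarily small noise, the whole sequence then converges almost surely to a strict local minimizer of a generic coercive definable model (Theorem 2). No constraint qualification on the features is required.

(iii) In the setting of (ii), the original test has this guarantee if and only if the two step sizes are equal (Corollary 1).

The mechanism is as follows. Each reduction of $\varepsilon$ moves the saddle of the smoothed problem, and the gradient test decides when this happens. If the step sizes differ, drifting away from the saddle can make the tested norm *smaller*. The reduction then comes earlier, and the saddle catches up with the iterate.

Section 2 discusses earlier results, and Section 3 fixes the model and the algorithm. Section 4 constructs the attracting saddles. Section 5 proves the converse, and Section 6 states what remains open.

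## 2 Related Work

### 2.1 Smoothing methods and convergent networks

The gradient-triggered reduction rule belongs to the smoothing gradient method; see X. Chen [3]. The learnable descent algorithm [2] and LAMA [1] inherit it. Separate step sizes for separate blocks are standard in alternating schemes such as PALM [4]. Whole-sequence convergence has recently been obtained for some variable smoothing methods [12, 13]. These results establish stationarity of limit points and do not exclude saddles.

### 2.2 Saddle avoidance

Lee et al. [5] proved that gradient descent and block coordinate descent with small fixed steps almost always avoid strict saddles. For generic tame weakly convex functions, convergence to local minimizers is known for proximal methods [6] and stochastic subgradient methods [7, 8]. Muşat and Boumal treat a line search whose step eventually stabilizes [9], as well as prescribed sequences of iteration maps [10]. LAMA falls outside these results because it makes infinitely many decisions that depend on the iterates.

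Section 5 borrows two ideas. The use of the Moreau envelope at nonsmooth saddles comes from [6]. The comparison of two runs that differ along an unstable direction comes from [14].

### 2.3 Attraction to nonminimizers

The closest negative result is due to J. Li [11]. There, stochastic subgradient iterates converge to a nonminimizing Clarke critical point for an open set of tilts. That example depends on a failure of subdifferential regularity and on the discreteness of the steps. Like [11], we find an attracting orbit of a rescaled iteration. Our objectives, however, are weakly convex, the limits are active strict saddles in the sense of [6], and the attraction persists for arbitrarily short steps. The spectral design in Lemma 1 is an instance of deadbeat pole placement from linear control.

## 3 Background

### 3.1 The dual-domain model

Let $w=(x,z)\in\mathbb R^d$ consist of an image and a sinogram. Given a forward operator $A$, a sampling matrix $P$, data $s$ and $\lambda_0>0$, set

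$$\Phi(w)=f(w)+R(x)+Q(z),\qquad f(w)=\tfrac12\|Ax-z\|^2+\tfrac{\lambda_0}2\|Pz-s\|^2-\langle v,w\rangle .$$

Here $R=\sum_i\|g_i^R\|$ and $Q=\sum_i\|g_i^Q\|$ are finite sums over learned features. The model of [1] has $v=0$; the *tilt* $v$ is the usual device for expressing genericity. We assume:

**(A)** The features are $C^1$, have bounded Lipschitz Jacobians, and are definable in a common o-minimal structure on the real field.

Semialgebraic features are definable. The smoothed functions $R_\varepsilon,Q_\varepsilon,\Phi_\varepsilon$ are obtained by replacing each $\|g\|$ with

$$\varepsilon\,\mathrm{hub}(\|g\|/\varepsilon)=\max_{\|y\|\le1}\big\{\langle y,g\rangle-\tfrac\varepsilon2\|y\|^2\big\},\tag{1}$$

where $\mathrm{hub}(t)=t^2/2$ for $|t|\le1$ and $\mathrm{hub}(t)=|t|-1/2$ otherwise. We put $\Phi_0=\Phi$.

Our examples use a *two-feature architecture*, in which each regularizer has two scalar features. One is affine. The other is a fully connected network with one hidden layer, biases, and the smoothed ReLU

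$$a(t)=0\ \ (t\le-1),\qquad a(t)=(t+1)^2/4\ \ (|t|\le1),\qquad a(t)=t\ \ (t\ge1).$$

This architecture satisfies (A) for all weights.

### 3.2 The algorithm

Fix $\bar\alpha,\bar\beta,\gamma,\rho,\delta\in(0,1)$, $\sigma,\eta,\varepsilon_0>0$, and a number $K\in\{0,1,\dots,\infty\}$ of learned phases. Put $\varsigma=\sigma\gamma$. Iteration $k$ maps $w$ to $w^+$ as follows.

1. If $k<K$, compute the candidate $u=(u^x,u^z)$ with learned step sizes:
$$z'=z-\alpha_k\nabla_zf(x,z),\qquad u^z=z'-\hat\alpha_k\nabla Q_\varepsilon(z'),$$
$$x'=x-\beta_k\nabla_xf(x,u^z),\qquad u^x=x'-\hat\beta_k\nabla R_\varepsilon(x').$$
Accept $w^+=u$ if $\Phi_\varepsilon(u)\le\Phi_\varepsilon(w)-\eta\|u-w\|^2$ and $\eta\|\nabla\Phi_\varepsilon(w)\|\le\|u^x-x\|+\|u^z-z\|$.

2. If no candidate was accepted, set
$$z^+=z-h\bar\alpha\nabla_z\Phi_\varepsilon(x,z),\qquad x^+=x-h\bar\beta\nabla_x\Phi_\varepsilon(x,z^+).$$

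3. Replace $\varepsilon$ by $\gamma\varepsilon$ if
$$\|\nabla\Phi_\varepsilon(w^+)\|<\varsigma\varepsilon.\tag{2}$$

We consider two rules for $h$.

**(L)** Initially $h=1$. Multiply $h$ by $\rho$ until $\Phi_\varepsilon(w^+)\le\Phi_\varepsilon(w)-\delta\|w^+-w\|^2$, and keep the reduced value for later iterations.

**(S)** Take $h=\tau\varepsilon$ with a fixed $\tau\in(0,1]$.

The iterations with $\varepsilon=\varepsilon_l:=\gamma^l\varepsilon_0$ form *stage* $l$. *Time* within a stage is the sum of the values of $h$ used so far. At the end of stage $l$ we allow a perturbation $\varepsilon_{l+1}\chi_l$ to be added to the iterate. Algorithm 1 of [1] is the case $K=\infty$, $\chi_l=0$, with rule (L).

Let $D=\mathrm{diag}(\bar\beta I,\bar\alpha I)$. We use the same letter for its restrictions to invariant subspaces. Step 2 has the form

$$\Delta w=-hD(p+e),\qquad p=\nabla\Phi_\varepsilon(w),\qquad e=(-A^\top\Delta z,0),\qquad\|e\|\le\|A\|\,h\|p\|.\tag{3}$$

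Below, $c$ and $C$ denote positive constants independent of $\varepsilon$ and of the iteration. The symbols $O$ and $o$ refer to $\varepsilon\to0$.

## 4 Saddle Attraction under Unequal Step Sizes

We first specify the saddles to be constructed.

**Definition 1.** A point $\bar w$ is a *nondegenerate saddle of index* $j\ge1$ if, near $\bar w$,

$$\Phi=\text{const}+\tfrac12w^\top Mw+\sum_{i=1}^2\kappa_i\big(|n_i|-y_in_i\big),\qquad M=\begin{pmatrix}H&G\\G^\top&M_N\end{pmatrix}.\tag{4}$$

Here $w=(w_T,n_1,n_2)$ are orthonormal coordinates centered at $\bar w$, with $n_1$ in the image block and $n_2$ in the sinogram block. We require that $\kappa_i>0$, that $|y_i|<1$, and that $H$ be invertible with exactly $j$ negative eigenvalues.

Such a point is Clarke stationary and is not a local minimizer. The smoothed form of (4) is

$$\text{const}+\tfrac12w^\top Mw+\sum_{i=1}^2\big(\varepsilon\,\mathrm{hub}(\kappa_in_i/\varepsilon)-\kappa_iy_in_i\big).\tag{5}$$

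Define

$$b=G\,(y_1/\kappa_1,\ y_2/\kappa_2)^\top,\qquad r=Hw_T/\varepsilon+b.\tag{6}$$

A reduction of $\varepsilon$ replaces $r$ by $(r-b)/\gamma+b$. Lemma 2 will show that between reductions $r$ follows the equation $\dot r=-HDr$ until $\|r\|$ falls to $\varsigma$.

Call $r$ *regular* if $\|r\|>\varsigma$ and the curve $e^{-tHD}r$ meets the sphere of radius $\varsigma$ at a first time $t(r)>0$, transversally. Let $\mathcal H(r)$ be the hitting point. By the implicit function theorem, regularity is an open condition on $(r,H)$, and $t(r)$ and $\mathcal H(r)$ depend smoothly on $(r,H)$.

The first lemma shows that $\mathcal H$ can contract even though the flow has $j$ expanding directions.

**Lemma 1.** *Let $j\ge1$, $a_1>0$, and $D=\mathrm{diag}(\bar\beta,\bar\alpha I_{j+1})$ with $\bar\alpha\ne\bar\beta$. There are a symmetric invertible matrix $H$ and a regular point $r^*$ such that $H$ has exactly $j$ negative eigenvalues, its off-diagonal block is $(-a_1,0,\dots,0)$, and $\mathcal H'(r^*)$ has spectral radius less than $\gamma$.*

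*Proof.* In the variable $D^{1/2}r$, the flow is $e^{-tS}$ with $S=D^{1/2}HD^{1/2}$, and the squared test norm is $\langle\cdot,D^{-1}\cdot\rangle$. We design $S$ in its eigenbasis, together with a hitting point $\xi$ and a normal vector $\omega$ to the test surface at $\xi$. The hitting time will be $1$.

Choose distinct $\lambda_1,\dots,\lambda_j<0$. For large $B$ and $\Lambda\ge B^2$, put $\lambda_{j+1}=\Lambda$ and $\lambda_{j+2}=\Lambda^2$. Write $\zeta_i=e^{-\lambda_i}$. Define $c_1,\dots,c_j$ by

$$\sum_{i\le j}\frac{c_i}{\zeta-\zeta_i}=\frac{\zeta^{j-1}}{\prod_{i\le j}(\zeta-\zeta_i)},$$

so that $\sum_{i\le j}c_i=1$. Set

$$\xi=(1,\dots,1,B,1),\qquad\omega=(c_1/\lambda_1,\dots,c_j/\lambda_j,\ B,\ -B^2/\Lambda).$$

The products $\lambda_i\xi_i\omega_i$ are $c_1,\dots,c_j,B^2\Lambda,-B^2\Lambda$. Hence $\langle\omega,S\xi\rangle=1$.

*Placing the eigenbasis.* Since $D$ is not scalar, the angle between a vector and its image under $D^{-1}$ takes every value in some interval $[0,\vartheta]$ with $\vartheta>0$. The difference $\xi-\omega$ is bounded independently of $B$ and $\Lambda$, while $\|\xi\|\ge B$. Fix $B$ so large that the angle between $\xi$ and $\omega$ is below $\vartheta$ and $\|\xi\|\le2\|\omega\|$. We can then place the orthonormal eigenbasis so that

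$$D^{-1}\xi=\phi\,\omega\qquad\text{with}\quad0<\phi\le2\|D^{-1}\|.$$

At $\xi$, the squared test norm has time derivative $-2\phi<0$.

*There is no earlier hit.* For $0<t\le1$ let $\Delta=(e^{tS}-I)\xi$. Then

$$\langle\omega,\Delta\rangle=F(t)+B^2(e^{\Lambda t}-1)-\frac{B^2}\Lambda(e^{\Lambda^2t}-1),\qquad F(t)=\sum_{i\le j}\frac{c_i}{\lambda_i}(e^{\lambda_it}-1).$$

The derivative $F'(t)=\sum_{i\le j} c_i\zeta_i^{-t}$ is the divided difference of $\zeta^{j-1-t}$ at $\zeta_1,\dots,\zeta_j$. The $(j-1)$st derivative of this power is nonnegative for $t\le1$, so $F'\ge0$ and $F\ge0$. Using $e^{\Lambda t}-1\ge\Lambda t$ and $e^u-1-u\le\frac12(e^u-1)^2$ for $u\ge0$, we obtain

$$\langle\omega,\Delta\rangle\ge-\frac{B^2}{2\Lambda}(e^{\Lambda^2t}-1)^2\ge-\frac{B^2}{2\Lambda}\|\Delta\|^2 .$$

Therefore, for large $\Lambda$,

$$\langle\xi+\Delta,D^{-1}(\xi+\Delta)\rangle-\langle\xi,D^{-1}\xi\rangle\ge\Big(\|D\|^{-1}-\frac{\phi B^2}\Lambda\Big)\|\Delta\|^2>0.$$

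Thus the trajectory from $e^S\xi$ first meets the level surface through $\xi$ at time $1$.

*The spectrum.* Let $E=e^{-S}$. The derivative of the hitting map at $e^S\xi$ is $(I-S\xi\omega^\top)E$. By the matrix determinant lemma and $\langle\omega,S\xi\rangle=1$, its characteristic polynomial is

$$\zeta\det(\zeta I-E)\sum_{i}\frac{\lambda_i\xi_i\omega_i}{\zeta-\zeta_i}=\zeta^j(\zeta-\zeta_{j+1})(\zeta-\zeta_{j+2})+B^2\Lambda(\zeta_{j+1}-\zeta_{j+2})\,\zeta\prod_{i\le j}(\zeta-\zeta_i).$$

This tends to $\zeta^{j+2}$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that all roots have modulus below $\gamma$.

*Normalization.* The matrix $H=D^{-1/2}SD^{-1/2}$ has the inertia of $S$. If its off-diagonal block vanished, $D$ would commute with $S$ and so be diagonal in its eigenbasis. This contradicts $\xi_{j+2}\omega_{j+2}<0$. An orthogonal change of the last $j+1$ coordinates and a positive rescaling of $H$ now give the prescribed block. Finally, rescale the trajectory so that the hitting radius is $\varsigma$. None of these operations changes the spectrum of $\mathcal H'$. ∎

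We next embed this matrix in the dual-domain model. Assume that

$$A\ne0,\qquad\text{the image dimension is at least }2,\qquad\dim\ker A^\top\ge j+1.\tag{7}$$

The discretization in [1] has $\dim\ker A^\top\ge512\cdot1024-256^2$.

The sinogram–image block of $M$ must be $-A$. Its two diagonal blocks are free, because the regularizers can supply them. Take unit vectors with $Ae_x=a_1e_z$ and $A^\top e_z=a_1e_x$, where $a_1>0$. Take a unit image vector $e_1\perp e_x$ and orthonormal vectors $e_2,k_1,\dots,k_j\in\ker A^\top$. Let $n_i$ be the coordinate along $e_i$. Put $T_1=\mathrm{span}(e_x,e_z,k_1,\dots,k_j)$, and let $T_2$ be the orthogonal complement of $T_1\oplus\mathrm{span}(e_1,e_2)$.

The operator $A$ couples neither $T_1$ to $T_2$ nor $e_1$ to $e_2$. We may therefore take $M_N=0$ and $H=H_1\oplus H_2$. Here $H_1$ comes from Lemma 1, and $H_2$ is its prescribed cross term plus a large multiple of the identity. At the point $(r^*,0)$, again denoted $r^*$, the derivative $\mathcal H'$ is the direct sum of the derivative in Lemma 1 and $e^{-t(r^*)H_2D}$. If the multiple is large enough, $H_2$ is positive definite and the spectral radius is still below $\gamma$.

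Write $D_1=\bar\beta$ and $D_2=\bar\alpha$, and choose $\kappa_i=D_i^{-1/2}$ and $y_i=\gamma/8$. The image part of the first column of $G$ is free, as is the sinogram part of the second. Hence $b$ can be any vector. Choose it so that $r^*$ is a fixed point of

$$\mathcal R(r)=(\mathcal H(r)-b)/\gamma+b.$$

Since $\mathcal R'(r^*)$ has spectral radius below $1$, some closed ball $U$ about $r^*$, in a suitable norm, consists of regular points and satisfies $\mathcal R(U)\subset\operatorname{int}U$.

Let $\mathcal P$ be the closed $\iota$-neighborhood of these parameters $(M,\kappa,y)$. For small $\iota$, both properties of $U$ hold throughout $\mathcal P$, and

$$|y_i/\gamma-1/8|\le(1-\gamma)/64,\qquad D_i\kappa_i^2\in[3/4,3/2].$$

For parameters in $\mathcal P$, define

$$\Omega_\varepsilon=\big\{w:\ r\in U,\ \ |\kappa_in_i/\varepsilon-1/8|\le(1-\gamma)/32\ \text{ for }i=1,2\big\}.$$

Call $\kappa$ *nonresonant* if

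$$|\rho^kD_i\kappa_i^2/\varepsilon_l-2|\ge\varepsilon_l^{1/4}\qquad\text{for all integers }k,l\ge0\text{ and }i=1,2.\tag{8}$$

For each $l$, only boundedly many $k$ can violate (8), and each excludes a set of $\kappa$ of measure $O(\varepsilon_l^{1/4})$. The resonant $\kappa$ therefore have measure $O(\varepsilon_0^{1/4})$.

**Lemma 2.** *Fix a sufficiently small $\iota$ and any $c_0>0$. There is $\nu_0>0$ such that the following holds for all sufficiently small $\varepsilon_0$. Suppose that, for parameters in $\mathcal P$ and every $\varepsilon\le\varepsilon_0$, the function $\Phi_\varepsilon$ equals (5) for $\|w\|\le c_0$ and is at least (5) for $\|w\|\le3/2$. Let $K=0$, $w_0\in\Omega_{\varepsilon_0}$ and $\|\chi_l\|\le\nu_0$. Use rule (S) with any $\tau\in(0,1]$, or rule (L) with nonresonant $\kappa$. Then every stage ends, and $\|w\|\le C\varepsilon_l$ throughout stage $l$.*

*Proof.* Put $\theta_i=hD_i\kappa_i^2/\varepsilon$. We show by induction that stage $l$ starts in $\Omega_{\varepsilon_l}$ and, under (L), with $\max_i\theta_i\ge2\rho$. This holds for $l=0$. Consider one stage, and ignore the test (2) for now. All estimates are uniform over $\mathcal P$ and $\tau$.

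Define

$$m_i=\kappa_in_i/\varepsilon-y_i+(Mw)_{n_i}/\kappa_i.$$

Initially $(1-\gamma)/16\le m_i\le1/5$. Let $\bar t$ exceed all hitting times from $U$ by $1$. Let $\bar r$ exceed by $1$ all values of $\|e^{-tHD}r\|$ with $r\in U$ and $t\le\bar t$. We work up to time $\bar t$, for as long as $\|r\|\le\bar r$.

Suppose $\|m\|\le1/3$. Then $w=O(\varepsilon)$ and $|\kappa_in_i|<\varepsilon$, so

$$p_{n_i}=\kappa_im_i,\qquad p_T/\varepsilon=r+O(\|m\|+\varepsilon).\tag{9}$$

If also $h=O(\varepsilon)$, then (3) gives

$$m_i^+=(1-\theta_i)m_i+O\big(h(\|m\|+\varepsilon)\big),\qquad r^+=r-hHDr+O\big(h(\|m\|+\varepsilon)\big).\tag{10}$$

We claim that $h=O(\varepsilon)$ and $\|m\|\le1/3$ throughout, and that after an initial time $O(\varepsilon^{3/4})$,

$$|1-\theta_i|\le1-h\varepsilon^{-1/2}.\tag{11}$$

Under (S), we have $\theta_i\le3/2$, so $|1-\theta_i|\le1-\theta_i/3$. This gives (11), and (10) then preserves $\|m\|\le1/3$.

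Under (L), consider a trial step with $h\le1$ at the first iteration of the stage. By construction $A^\top e_2=O(\iota)$ and $M_N=O(\iota)$ on $\mathcal P$. Thus (3) gives $\|\Delta w\|\le h$, $|\Delta n_2|\ge ch$ and $\|\Delta w_T\|\le Ch(\iota+\varepsilon)$. It follows from (5) that

$$\Phi_\varepsilon(w+\Delta w)-\Phi_\varepsilon(w)\ge ch-Ch(\iota+\varepsilon)-C\varepsilon.$$

For small $\iota$, the accepted step therefore has $h=O(\varepsilon)$, and so do all later steps of the stage.

For $w=O(\varepsilon)$, formula (5) equals $\text{const}+\varepsilon\psi(m)+O(\varepsilon^2)$, where

$$\psi(m)=\sum_i\big(\mathrm{hub}(y_i+m_i)-y_im_i-y_i^2/2\big).$$

The function $\psi$ is convex and equals $\|m\|^2/2$ for $\|m\|\le1/2$. Since $\Phi_\varepsilon$ never exceeds its value at the start of the stage, $\|m\|\le1/3$ holds at each successive iterate.

The steps with $\max_i\theta_i>2$ come first, because $h$ never increases. By (8) and (10), each of them multiplies the corresponding $|m_i|$ by at least $1+\varepsilon^{1/4}/2$. Hence there are $O(\varepsilon^{-1/4})$ such steps. Any trial with $\max_i\theta_i\le2$ has $\max_i\theta_i\le2-\varepsilon^{1/4}$. By the descent lemma, its update in block $i$ decreases $\Phi_\varepsilon$ by at least

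$$\Big(\frac{2-\theta_i}{2hD_i}-C\Big)\|\Delta w_{\text{block }i}\|^2\ge\delta\|\Delta w_{\text{block }i}\|^2,$$

so the trial is accepted. Thus $h$ is reduced only when $\max_i\theta_i>2$, and $\max_i\theta_i\ge2\rho$ is preserved, also across reductions of $\varepsilon$. After the initial steps we have $\rho\le\theta_i\le2-\varepsilon^{1/4}$, which implies (11). This proves the claim.

From (10) and (11), at time $t$,

$$\|m\|\le Ce^{-t/(2\sqrt\varepsilon)}+C\varepsilon^{3/2}.\tag{12}$$

In particular $\sum h\|m\|=O(\sqrt\varepsilon)$. The discrete Gronwall inequality gives $r=e^{-tHD}r_0+o(1)$, where $r_0\in U$ is the value at the start of the stage. So the bound $\bar r$ is not reached before time $\bar t$.

Now restore the test. If (2) holds, (9) gives $m=O(\varepsilon)$ and $\|r\|\le\varsigma+o(1)$. Conversely, at times bounded away from zero, (9) and (12) give $\|p\|/\varepsilon=\|r\|+o(1)$. By transversality and compactness, the stage ends at time $t(r_0)+o(1)$, with

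$$r=\mathcal H(r_0)+o(1),\qquad\kappa_in_i/\varepsilon=y_i+o(1).$$

After the reduction and the perturbation, these quantities become $\mathcal R(r_0)$ and $y_i/\gamma$, up to errors $o(1)+O(\nu_0)$. For small $\nu_0$ and $\varepsilon_0$, the next stage starts in $\Omega_{\gamma\varepsilon}$. ∎

We can now prove the main result.

**Theorem 1.** *Let $\bar\alpha\ne\bar\beta$, and let $A$ and $j\ge1$ satisfy (7). Let $K\le\infty$, and let the learned step sizes lie in a compact subset of $(0,\infty)$. Fix data $s^\circ$ and a point $w^\circ=(x^\circ,z^\circ)$ such that $\nabla_zf(w^\circ)\ne0$ when $(s,v)=(s^\circ,0)$.*

*There is $\nu_0>0$ such that, for every sufficiently small $\varepsilon_0$, there are a set $\mathcal W$ of weights of a two-feature architecture and a neighborhood $\mathcal O$ of $(w^\circ,s^\circ,0)$ with the following property. For all weights in $\mathcal W$, all $(w_0,s,v)\in\mathcal O$ and all perturbations with $\|\chi_l\|\le\nu_0$, the objective is coercive and the iterates converge to a nondegenerate saddle of index $j$.*

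*Under rule (L), $\mathcal W$ has positive Lebesgue measure. Under rule (S), it is open, nonempty and independent of $\tau$.*

*Proof.* Choose parameters in the interior of $\mathcal P$, keeping $M$ as constructed. Under (L), choose $\kappa$ to be a density point of the nonresonant set. Place the origin $\bar w=w^\circ+O(\varepsilon_0)$ so that $w^\circ\in\operatorname{int}\Omega_{\varepsilon_0}$.

*Realizing the objective.* Take $\kappa_1n_1$ and $\kappa_2n_2$ as the affine features. The smooth part of (4) and $f$ have the same cross term. Their difference is therefore a quadratic polynomial in $x$ plus a quadratic polynomial in $z$.

On the ball $\|x-x^\circ\|\le2$, the units $a(\ell(x))=(\ell(x)+1)^2/4$, with $\ell$ affine and $|\ell|\le1/2$ there, span all quadratic polynomials. Represent the required polynomial in this way. Add a large multiple of $\sum_{i,\pm}a(\pm(x_i-x_i^\circ)-4)$, which vanishes on the ball, and add a large constant. The resulting feature is at least $1+\|x\|$ everywhere, so smoothing its absolute value only subtracts $\varepsilon/2$. Treat $z$ in the same way. The objective is now coercive, and $\Phi_\varepsilon$ equals (5) on the product of the two balls.

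*Rejecting the learned candidates.* Let $a_0>0$ be a lower bound for the learned step sizes. Put $g=\nabla_zf(w^\circ)$ and

$$\ell_0(z)=-\frac{4\langle g,z-z^\circ\rangle}{a_0\|g\|^2}.$$

Add $W=\Gamma\,[a(\ell_0-2)+a(-\ell_0-2)]$ to the network feature of $Q$. This function is nonnegative and vanishes on a neighborhood of $z^\circ$ independent of $\Gamma$ and $\varepsilon_0$. Hence Lemma 2 applies, and all iterates of the run with $K=0$ lie within $O(\varepsilon_0)$ of $w^\circ$.

At any such iterate, the point $z'$ in Step 1 is bounded and satisfies $\ell_0(z')\ge3$. Thus $\nabla W(z')=\Gamma\nabla\ell_0$, while the rest of $\nabla Q_\varepsilon$ is bounded independently of $\Gamma$ and $\varepsilon$. For large $\Gamma$ we get $\ell_0(u^z)\le-3$, so $W(u^z)\ge\Gamma$. The rest of $\Phi_\varepsilon$ is bounded below. Therefore $\Phi_\varepsilon(u)>\Phi_\varepsilon(w)+1$ for large $\Gamma$, and the candidate is rejected. The run is the same for every $K$, and it converges to $\bar w$.

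*Robustness.* Perturb the weights and $(w_0,s,v)$ slightly. The units representing the polynomials remain quadratic on the two balls, and the units providing growth remain zero there. The network features retain linear growth and stay above $1/2$. The function $W$ remains nonnegative and zero near $z^\circ$. The rejection estimate persists, since it has a fixed margin and the candidates lie in a bounded set.

On the common zero set of the perturbed affine features, the perturbed quadratic has a unique critical point, because $H$ is invertible. Centering at this point gives the form (4) again, with coordinates and parameters that vary continuously. Hence the parameters stay in $\mathcal P$, and $w_0$ stays in $\Omega_{\varepsilon_0}$. This proves the statement for (S).

For (L), note that $\kappa_1,\kappa_2$ are the norms of the weight vectors of the affine features. By the choice of a density point, the nonresonant weights have positive measure in every neighborhood of the constructed ones. ∎

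The point $w^\circ$ may be the output of any continuous initializer at $s^\circ$, provided that $\nabla_zf(w^\circ)\ne0$. The theorem therefore gives an open set of measurements for both LAMA-Net and its variant iLAMA-Net [1].

Also, along the constructed runs, (5) is exactly the quadratic penalty function for the constraints $\kappa_in_i=0$. The same saddles thus attract the classical quadratic penalty method with inner iteration (3), rule (S) and stopping test (2).

## 5 Convergence Analysis under a Matched Criterion

We now replace (2) by the *matched criterion*

$$\bar\beta\|\nabla_x\Phi_\varepsilon(w^+)\|^2+\bar\alpha\|\nabla_z\Phi_\varepsilon(w^+)\|^2<(\varsigma\varepsilon)^2.\tag{13}$$

Throughout this section, (A) holds, $K<\infty$, and rule (S) is used. The $\chi_l$ are independent and uniform on the ball of radius $\nu>0$ about the origin.

We pass to the variable $D^{-1/2}w$ and keep the notation. Then (13) becomes (2), and the perturbations still have bounded support and bounded density. Step 2 becomes $\Delta w=-h(p+e)$ with $\|e\|\le C_1h\|p\|$. By (1) and (A), there are constants $\ell,L>0$ such that, for $0<\varepsilon\le\varepsilon_0$,

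$$|\Phi_\varepsilon-\Phi|\le C\varepsilon,\qquad\Phi_\varepsilon+\tfrac\ell2\|\cdot\|^2\ \text{ is convex with }(L/\varepsilon)\text{-Lipschitz gradient.}\tag{14}$$

Let $\tau\le\tau_0:=\min\{1,\,1/L,\,1/(2C_1\varepsilon_0)\}$. The descent lemma gives

$$\Phi_\varepsilon(w^+)\le\Phi_\varepsilon(w)-\tfrac h2\|p\|^2+\tfrac h2\|e\|^2\le\Phi_\varepsilon(w)-\tfrac38h\|p\|^2.\tag{15}$$

Passing to the limit in the subgradient inequality for the convex functions in (14) shows that

$$w_i\to w,\quad\varepsilon^{(i)}\to0,\quad\nabla\Phi_{\varepsilon^{(i)}}(w_i)\to p\quad\Longrightarrow\quad p\in\partial\Phi(w),\tag{16}$$

where $\partial$ is the Clarke subdifferential.

Fix $0<\mu<1/\ell$. For $\varepsilon\ge0$, let $\mathcal E_\varepsilon(u)$ and $\pi_\varepsilon(u)$ be the minimum and the minimizer of $\Phi_\varepsilon(w)+\|w-u\|^2/(2\mu)$. We use the following standard facts [6, 16]. The map $\pi_\varepsilon$ is Lipschitz and monotone, $\nabla\mathcal E_\varepsilon=(I-\pi_\varepsilon)/\mu$, and

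$$p\in\partial\Phi_\varepsilon(w)\iff w=\pi_\varepsilon(w+\mu p).\tag{17}$$

From o-minimality [15] we use three facts. A bounded definable function of one variable has one-sided limits. A discrete definable set is finite. Finitely many definable sets and functions admit a finite cylindrical cell decomposition that partitions the sets and on whose cells the functions are $C^3$.

**Lemma 3.** *For almost every $v$, the function $\Phi$ has finitely many stationary points. Each of them, $\bar w$, has a neighborhood on which:*

1. *$\pi_0$ is $C^2$ with constant rank, and $I-J$ is invertible, where $J=\pi_0'(\bar w)$;*
2. *for small $\varepsilon$, $\pi_\varepsilon=\pi_0+\varepsilon B_\varepsilon$ with $B_\varepsilon$ uniformly bounded in $C^1$, and $B_\varepsilon(\bar w)$ converges as $\varepsilon\to0$.*

*Proof.* First take $v=0$. The function $F(u,\varepsilon)=(\mathcal E_\varepsilon(u)-\mathcal E_0(u))/\varepsilon$ is definable and bounded, so it has a pointwise limit $F_0(u)$. Take a cell decomposition of $\mathbb R^d\times(0,\varepsilon_0)$. Above each open cell of $\mathbb R^d$ lies a lowest band $\{0<\varepsilon<\varphi(u)\}$, with $\varphi$ positive and continuous.

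After refinement, we may assume that $F_0$ and $\mathcal E_0$ are $C^3$ and $\pi_0'$ has constant rank on each open base cell. We may also assume that $F$ is $C^3$ on its lowest band, and that $\partial^\alpha(F-F_0)\pm1$ have constant signs there for every derivative $\partial^\alpha$ in $u$ of order one or two.

Suppose that $\partial^\alpha(F-F_0)\ge1$ on a whole band, or that it is $\le-1$ on a whole band. Integrating shows that a fixed first or second finite difference of $F(\cdot,\varepsilon)-F_0$ stays away from zero as $\varepsilon\to0$. This contradicts pointwise convergence. Hence $|\partial^\alpha(F-F_0)|<1$. It follows that $B_\varepsilon=-\mu\nabla_uF$ has property 2 near every point of an open base cell.

The remaining base cells form a null set, and so does their image under the Lipschitz map $\nabla\mathcal E_0$. Exclude the tilts $v$ in this image. Exclude also the critical values of $\nabla\mathcal E_0$ on the open cells, which form a null set by Sard's theorem.

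Tilting replaces $\pi_\varepsilon$ by $\pi_\varepsilon(\cdot+\mu v)$. By (17), a stationary point $\bar w$ of the tilted function solves $\nabla\mathcal E_0(\bar w+\mu v)=v$. So $\bar w+\mu v$ lies in an open cell, and the Hessian $(I-J)/\mu$ is invertible there. The stationary points are thus isolated, and hence finite in number. ∎

From now on, fix such a tilt $v$ for which $\Phi$ is coercive.

**Lemma 4.** *For every realization of the perturbations, all stages end and the iterates converge to a stationary point.*

*Proof.* By (15) and boundedness below, every stage ends. By (14) and (2), the reduction and perturbation after stage $l$ increase the smoothed objective by at most $C\varepsilon_l$. Hence the iterates are bounded and $\sum_{k\ge K}h_k\|p_k\|^2<\infty$. In particular, the step lengths tend to zero.

By (16), an accumulation point $\bar w$ of the stage ends is stationary. A sufficiently small closed annulus about $\bar w$ contains no stationary point. By (16) again, $\|p_k\|\ge c$ at all late iterates in this annulus. The steps starting in it thus have total length at most $C\sum h_k\|p_k\|^2<\infty$. The perturbations also have finite total length. The annulus is therefore crossed only finitely often, and the iterates converge to $\bar w$. ∎

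Fix a stationary point and translate it to $0$. The matrix $J$ is symmetric and positive semidefinite. Put

$$T=\operatorname{range}J,\qquad N=\ker J,\qquad H=\big((J|_T)^{-1}-I\big)/\mu .$$

Then $H$ is invertible on $T$. Subscripts $T$ and $N$ denote orthogonal projections. Let $b_\varepsilon=-(J|_T)^{-1}B_\varepsilon(0)_T/\mu$ and $b=\lim b_\varepsilon$, and write $r=Hw_T/\varepsilon+b$.

**Lemma 5.** *There is $c_*>0$ such that the following statements hold, uniformly for each fixed $C_0$ and $\bar t$.*

1. *If $\|w\|\le c_*$ and $p=\nabla\Phi_\varepsilon(w)$ satisfies $\|p\|\le C_0\varepsilon$, then*
$$w=O(\varepsilon),\qquad p_T=Hw_T+\varepsilon b_\varepsilon+O(\varepsilon^2).\tag{18}$$
2. *Run Step 2 with $\varepsilon$ frozen, starting from $\|w_0\|\le C_0\varepsilon$. For $kh\le\bar t$, we have $w_k=O(\varepsilon)$ and $r_k=e^{-khH}r_0+o(1)$. If also $k\ge\varepsilon^{-1/2}$, then $p_k/\varepsilon=r_k+o(1)$.*

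*Proof.* Put $u=w+\mu p$. By (17), $\mu p=u-\pi_0(u)-\varepsilon B_\varepsilon(u)$. Under the hypotheses of statement 1, invertibility of $I-J$ gives $u=O(\varepsilon)$. Hence $w=Ju+\varepsilon B_\varepsilon(0)+O(\varepsilon^2)$, and projection onto $T$ yields (18).

*Local geometry.* The fiber $\pi_0^{-1}(0)=\mu\,\partial\Phi(0)$ is convex and contains $0$. Differentiating $\pi_0$ along its segments shows that $\partial\Phi(0)\subset N$. By the constant rank theorem, the fiber is locally a manifold of dimension $\dim N$. Thus $\pi_0$ vanishes on a neighborhood of $0$ in $N$. Since $\pi_0'$ is symmetric and Lipschitz and $J|_T$ is invertible, we have, near $0$,

$$\|\pi_0(u)\|\ge c\|u_T\|,\qquad\|\mathrm{proj}_N\,\pi_0'(u)\|\le C\|u_T\|.$$

Decrease $c_*$ if necessary. If $w=O(\varepsilon)$ and $\|p\|\le c_*$, then $\pi_0(u)=w-\varepsilon B_\varepsilon(u)=O(\varepsilon)$, so $u_T=O(\varepsilon)$. For two such points, integrate $\pi_\varepsilon'$ along the segment from $u$ to $u'$. We obtain

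$$p_T=O(\varepsilon),\qquad\|(w'-w)_N\|\le C\varepsilon\big(\|w'-w\|+\|p'-p\|\big).\tag{19}$$

*Boundedness.* We work up to time $\bar t+1$. The point $\hat w=\pi_\varepsilon(0)$ and its gradient $-\hat w/\mu$ are $O(\varepsilon)$. By (14), the map $I-h\nabla\Phi_\varepsilon$ is $(1+h\ell)$-Lipschitz, and $h\|p_k\|\le C\|w_k-\hat w\|+Ch\varepsilon$. Therefore

$$\|w_{k+1}-\hat w\|\le(1+Ch)\|w_k-\hat w\|+Ch\varepsilon .$$

This gives $w_k=O(\varepsilon)$. On a ball of radius $O(\varepsilon)$ the gradient is $O(1)$, so $\Phi_\varepsilon$ varies there by $O(\varepsilon)$. By (15), $\sum_k\|p_k\|^2=O(1)$.

*The initial steps.* Cocoercivity of the convex function in (14) gives

$$\langle\Delta p+\ell\Delta w,\Delta w\rangle\ge h\|\Delta p+\ell\Delta w\|^2.$$

Since $\|\Delta p\|\le C\|p\|$, this implies $-\langle\Delta p,p\rangle\ge\|\Delta p\|^2-C\varepsilon\|p\|^2$. Hence

$$\|p^+\|^2\le(1+C\varepsilon)\|p\|^2-\|\Delta p\|^2.\tag{20}$$

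Together with the bound on the sum, (20) yields $\|p_k\|^2\le C/(k+1)$. Thus $\|p_k\|\le c_*$ after $O(1)$ steps. During those steps $(p_k)_T=o(1)$, by (16) and $\partial\Phi(0)\subset N$. So $r$ changes by $o(1)$.

*Decay of the normal gradient.* From then on, (19) applies to consecutive iterates and gives $\|p_N\|\le C\|\Delta p\|+C\varepsilon\|p\|$. Substituting in (20),

$$\|p^+\|^2\le(1+C\varepsilon)\|p\|^2-c\|p_N\|^2.\tag{21}$$

Since $p_T=O(\varepsilon)$, we have $p=O(\varepsilon)$ after $O(\log(1/\varepsilon))$ more steps. Each of these steps changes $r$ by $O(\varepsilon)$.

Now (18) applies and gives $\Delta p_T=O(\varepsilon^2)$. Inequality (21) becomes $\|p_N^+\|^2\le(1-c)\|p_N\|^2+C\varepsilon^3$, so $p_N=O(\varepsilon^{3/2})$ for $k\ge\varepsilon^{-1/2}$. Finally, (18) gives $p_T/\varepsilon=r+o(1)$ and $r^+=r-hHr+o(h)$. The discrete Gronwall inequality completes the proof. ∎

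**Theorem 2.** *Assume (A) and fix the data $s$. For almost every tilt $v$ for which $\Phi$ is coercive, the following holds. Run the algorithm with the matched criterion (13), $K<\infty$, rule (S) with $\tau\le\tau_0$, and independent perturbations $\chi_l$ uniform on a centered ball of any radius $\nu>0$. From every initial point, the iterates converge almost surely to a strict local minimizer of $\Phi$.*

*Proof.* By Lemmas 3 and 4, the iterates converge to one of finitely many stationary points. Take one of them to be $0$. If $I-J$ is positive definite, then $0$ is a strict local minimizer of $\mathcal E_0$. It is then one of $\Phi$ as well, because $\Phi\ge\mathcal E_0$ with equality at $0$.

Otherwise $H$ has a unit eigenvector $e_-$ with eigenvalue $-\lambda_-<0$. Fix $l_0$, and let $\mathcal T$ be the set of perturbation sequences for which every stage $l\ge l_0$ ends within distance $c_*$ of $0$. It suffices to show that $\mathbb P(\mathcal T)=0$. All constants and error bounds below are uniform on $\mathcal T$, and $l>K$ is large.

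*Stages have bounded duration.* By (18), stage $l$ starts and ends at points of size $O(\varepsilon_l)$. Suppose that it lasts beyond time $1$. At that time $w$ and $p$ are $O(\varepsilon)$, by Lemma 5. By weak convexity, $\Phi_\varepsilon$ can decrease by only $O(\varepsilon^2)$ between this point and the end of the stage. By (15), it decreases by at least $\frac38\varsigma^2\varepsilon^2$ per unit time until the test is passed. The duration is therefore at most a fixed $\bar t$.

*Comparing two runs.* Take two sequences in $\mathcal T$. In stage $l$, let their rescaled starting points be $r_0,r_0'$ and their durations be $t_*\le t_*'$. Put $r(t)=e^{-tH}r_0$ and $r'(t)=e^{-tH}r_0'$. Lemma 5 and the stopping rule give

$$\|r(t_*)\|\le\varsigma+o(1),\qquad\|r'(t)\|\ge\varsigma-o(1)\quad\text{for }2\tau\sqrt\varepsilon\le t\le t_*'.\tag{22}$$

Consider the indefinite form $q(\xi)=\langle\xi,H^{-1}\xi\rangle$. While both runs move,

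$$\frac d{dt}\,q\big(r'(t)-r(t)\big)=-2\|r'(t)-r(t)\|^2\le0.$$

After the first run has stopped,

$$\frac d{dt}\,q\big(r'(t)-r(t_*)\big)=-2\langle r'(t)-r(t_*),r'(t)\rangle\le\|r(t_*)\|^2-\|r'(t)\|^2.$$

By (22), the integral of the right side over $[t_*,t_*']$ is at most $o(1)$. This is where the test must use the same norm as the steps.

Let $q_l=q(r_0'-r_0)$ at the start of stage $l$. If both runs use the same $\chi_l$, the reduction multiplies their rescaled difference by $1/\gamma$. Hence

$$\gamma^2q_{l+1}\le q_l+\epsilon_l,\tag{23}$$

where $\epsilon_l\ge0$ is deterministic and tends to zero.

*The probability is zero.* Suppose that the two sequences differ only in $\chi_{l-1}$, and that the difference is $te_-$. Then $q_l=-\lambda_-t^2$. The sequence $(q_i)$ is bounded, so iterating (23) gives

$$\lambda_-t^2\le\frac{\sup_{i\ge l}\epsilon_i}{1-\gamma^2}.$$

Thus, with all other perturbations fixed, the values of $\chi_{l-1}$ that lead to $\mathcal T$ meet every line parallel to $e_-$ in a set of diameter $o(1)$. The law of $\chi_{l-1}$ has bounded density and support. Fubini's theorem gives $\mathbb P(\mathcal T)=o(1)$ as $l\to\infty$, so $\mathbb P(\mathcal T)=0$. ∎

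**Corollary 1.** *Let $A$ satisfy (7) with $j=1$, and let there be finitely many learned phases, with positive step sizes. Theorem 2 remains true with the original criterion (2), for all features satisfying (A), all data and all $\varepsilon_0$, if and only if $\bar\alpha=\bar\beta$.*

*Proof.* If $\bar\alpha=\bar\beta$, then (2) is (13) with a different value of $\sigma$. If $\bar\alpha\ne\bar\beta$, Theorem 1 gives a model and an open set of coercive tilts for which the iterates converge to a saddle, for every $\tau\in(0,1]$ and every $\nu\le\nu_0$. ∎

## 6 Conclusion

The stationarity guarantee for LAMA cannot be upgraded to local minimality by choosing the weights, data or initial point generically. Any difference between the image and sinogram step sizes allows the smoothing rule to stabilize saddles. In the short-step, slightly perturbed setting of Theorem 2, weighting the two terms of the gradient test removes this effect and requires no additional gradient evaluation.

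These results concern the limit of infinite depth. The regularizers in Theorem 1 are constructed, and we make no claim about how often trained convolutional features produce such saddles. Two questions remain open. One is whether the matched criterion avoids saddles from almost every initial point with no noise at all. The other is what happens when the line search restarts from its initial step at every iteration.
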